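# Stochastic Approximation for Consensus with Uncoordinated Step Sizes: A Sharp Threshold on Every Strongly Connected Digraph

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study noisy consensus seeking on a fixed strongly connected digraph $G$ when each agent chooses its own deterministic step sizes, with $\alpha t^{-\gamma}\le a_t^i\le\beta t^{-\gamma'}$ for large $t$ and $1/2<\gamma'\le\gamma\le1$. For independent zero mean noises of bounded variance, all such choices give mean square and almost sure consensus if and only if $\gamma+\kappa(G)(\gamma-\gamma')\le1$. The rational number $\kappa(G)$ is defined by drawings of $G$ on a circle and does not depend on the weights. For the directed cycles with $3,\dots,7$ nodes it equals $0,\frac12,1,\frac43,2$. It also gives, up to a logarithmic factor, the worst-case noise-free convergence time when small step sizes may differ by a prescribed ratio.**

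## I. INTRODUCTION

Agents that measure each other through noise can still reach agreement if they average with decreasing step sizes. Huang and Manton [7] proved this for strongly connected digraphs, in mean square and almost surely; see also [8]. Their step size may vary freely between two multiples of $t^{-\gamma}$, but all agents use the same one. This is itself a form of coordination. We ask how wide the permitted band can be if every agent moves within it on its own.

Huang [6] related mean square consensus to the ergodicity of backward products of stochastic matrices, and established ergodicity for weights comparable to a common sequence. The balance conditions in [4], [13], [14] also bound certain ratios of weights, while [11] lets such ratios diverge slowly. For weights with different polynomial upper and lower bounds, the closest result we know is due to Cicolani, Continelli and Pignotti [3]. They treat a more general continuous-time model with link-dependent weights and delays. After a formal change of time, their sufficient condition reads $R(\gamma-\gamma')\le1-\gamma'$, where $R$ is the smallest depth of a spanning tree. Lepsveridze and Mossel [9] found a sharp two-envelope threshold for a different process, in which each term of a sequence averages all earlier terms. Cyclic structure is a known obstruction for Gauss–Seidel and asynchronous iterations [12], [2], and [1] characterizes consensus under arbitrary switching in a finite set of matrices. These works do not give the threshold for a prescribed digraph.

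In this paper we determine it for every strongly connected digraph. For deterministic step sizes between $\alpha t^{-\gamma}$ and $\beta t^{-\gamma'}$, with $1/2<\gamma'\le\gamma\le1$, and independent zero mean noises of bounded variance, consensus is guaranteed exactly when

$$(1+\kappa(G))(\gamma-\gamma')\le1-\gamma'.$$

On a directed cycle with an odd number $n$ of nodes, $1+\kappa=(n-1)/2$, whereas $R=n-1$. If all links are two-way, $1+\kappa=1$ whatever the depth. In general $\kappa$ need not be an integer, because the worst schedule balances two kinds of loss. It rotates a wave of disagreement around the graph, and it pauses where the wave is best protected.

The main work is to prove that no schedule does better. We write the matrix product as the mean of a random asynchronous iteration and follow the density of sign changes along a stationary random walk. This density takes finitely many values, and while it stays constant the iteration traces out a circular drawing of $G$. The use of sign changes as a Lyapunov function is borrowed from cyclic feedback systems [10], and the backward coalescing particles from the voter model [5]. The noise is handled by the approach of [6] and Rademacher–Menshov chaining.

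## II. THE PROBLEM FORMULATION

Let $G=(\mathscr N,\mathscr E)$ have $n\ge2$ nodes and no self-loops, and put $\mathscr N_i=\{k:(k,i)\in\mathscr E\}$. We trace information back toward its source. Thus an *arc* is a pair $(i,k)$ with $k\in\mathscr N_i$, and a *walk* is a sequence $v_0,\dots,v_d$ with $v_{l+1}\in\mathscr N_{v_l}$. Nodes may repeat.

### A. The Measurement Model

Agent $i$ has state $x_t^i\in\mathbb R$ and observes $y_t^{ik}=x_t^k+w_t^{ik}$ for $k\in\mathscr N_i$.

(**A1**) $G$ is strongly connected. □

(**A2**) The $w_t^{ik}$ are mutually independent and independent of $x_0$, with zero means and uniformly bounded variances. Also $\mathbb E|x_0|^2<\infty$. □

### B. The Stochastic Approximation Algorithm

Fix weights $b_{ik}>0$ for $k\in\mathscr N_i$. Put $b_{ii}=\sum_{k\in\mathscr N_i}b_{ik}$, $b_*=\min_ib_{ii}$ and $b^*=\max_ib_{ii}$. The algorithm is

$$x_{t+1}^i=x_t^i+a_t^i\sum_{k\in\mathscr N_i}b_{ik}(y_t^{ik}-x_t^i).\tag{1}$$

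In vector form, $x_{t+1}=(I+A_tB)x_t+A_t\tilde w_t$. Here $A_t=\mathrm{diag}(a_t^i)$, $\tilde w_t^i=\sum_{k\in\mathscr N_i}b_{ik}w_t^{ik}$, and $B$ has entries $b_{ik}$ on the arcs, $-b_{ii}$ on the diagonal, and zeros elsewhere. Fix $0<\alpha\le\beta$ and $1/2<\gamma'\le\gamma\le1$.

(**A3**) The $a_t^i\in[0,1/b^*]$ are deterministic, and $\alpha t^{-\gamma}\le a_t^i\le\beta t^{-\gamma'}$ for all $i$ and all sufficiently large $t$. □

Each agent's sequence is then nonsummable and square summable.

Let $P$ be the stochastic matrix with $P_{ik}=b_{ik}/b_{ii}$ on the arcs and zeros elsewhere. Let $p$ be its least positive entry and $\pi$ its invariant distribution. Write

$$q_t^i=a_t^ib_{ii},\qquad\Phi(t,u)=(I+A_{t-1}B)\cdots(I+A_uB).$$

Put $\mathrm{osc}(x)=\max_ix^i-\min_ix^i$. For a stochastic matrix $Q$, let $\tau(Q)$ be the supremum of $\mathrm{osc}(Qx)/\mathrm{osc}(x)$ over nonconstant $x$. This coefficient is submultiplicative and at most one. The letters $c,C$ denote positive constants that depend only on $B$ and the fixed parameters.

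### C. Consensus Notions

As in [7], *weak consensus* means $\mathbb E|x_t^i-x_t^j|^2\to0$ for all $i,j$. *Mean square consensus* and *strong consensus* mean that all $x_t^i$ converge to one random variable, in $L^2$ and almost surely, respectively.

### D. Circular Drawings

*Definition 1:* A *coloring* is a map $\xi:\mathscr N\to\{-1,1\}$. A *run of size* $d\ge1$ is a walk $v_0,\dots,v_{d+1}$ with

$$\xi(v_1)=\dots=\xi(v_d)=-\xi(v_0)=-\xi(v_{d+1}).$$

The *thickness* of a nonconstant coloring is the least size of a run. □

A shortest run has distinct interior nodes, so the thickness is less than $n$. If the thickness is at least $d$, no walk with $d$ arcs changes color twice.

*Definition 2:* For $\theta:\mathscr N\to\mathbb R/2\mathbb Z$, the *length* of an arc $(i,k)$ is the representative of $\theta_k-\theta_i$ in $[0,2)$. Lengths add along walks. We call $\theta$ a *drawing* if it is nonconstant and every arc has length less than $1$.

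Let $m(\theta)$ be the largest $m$ such that every walk with $m$ arcs has length less than $1$. A diameter of the circle that avoids the nodes colors them according to their side. Let $r(\theta)$ be the largest thickness of such a coloring. Define

$$\kappa(G)=\max_\theta\ m(\theta)\Big(1-\frac1{r(\theta)}\Big),\tag{2}$$

with $\kappa(G)=0$ if there is no drawing. □

Under (A1), an arc of positive length lies on a cycle, whose length is a positive even integer. Hence both ends of each diameter are passed by arcs, and the colorings above are nonconstant. Their runs have length greater than $1$, so $1\le m(\theta)\le r(\theta)<n$. We abbreviate $\kappa=\kappa(G)$.

## III. CONTRACTION OF THE MATRIX PRODUCTS

We assume (A1) throughout. To *update* node $i$ in a vector $z$ is to replace $z^i$ by $(Pz)^i$. A *trajectory* is a sequence $z_0,z_1,\dots$ in $[-1,1]^n$ in which each step updates at most one node.

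Suppose that $\sum_iq_t^i\le1$, and that step $t$ updates node $i$ with probability $q_t^i$, independently of the other steps. Then

$$\mathbb Ez_t=\Phi(t,0)z_0.\tag{3}$$

In the first two subsections the sequence of updates is arbitrary and fixed.

### A. A Density of Sign Changes

A *pattern* is a map $s:\mathscr N\to\{-1,0,1\}$. Write $s\preceq s'$ if $s'$ agrees with $s$ wherever $s$ is nonzero. Sign changes along a walk are counted after deleting zeros.

For a closed walk $\Gamma$, let $h_s(\Gamma)$ be the number of sign changes counted cyclically. We say that $h_s$ is *additive at* $v$ if $h_s(\Gamma\Gamma')=h_s(\Gamma)+h_s(\Gamma')$ for all closed walks based at $v$. This holds whenever $s(v)\ne0$.

Let $X_0,X_1,\dots$ be the stationary Markov chain with transition matrix $P$, and define

$$\rho(s)=\lim_{L\to\infty}\frac1L\,\mathbb E[\text{number of sign changes of }s\text{ along }X_0,\dots,X_L].$$

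This function takes at most $3^n$ values. It is positive exactly when $s$ has both signs.

A *gap* of $s$ is a walk with at least one arc on which $s$ is nonzero exactly at the two ends. We call $s'$ a *faithful extension* of $s$ if $s\preceq s'$ and $\rho(s')=\rho(s)$. If $s'$ also has no zeros, it is a *faithful coloring* of $s$.

*Lemma 3:* Let $s$ be a pattern that is not identically zero.

(i) If $s\preceq s'$, then $\rho(s)\le\rho(s')$. Equality holds if and only if the nonzero signs of $s'$ are monotone along every gap of $s$. In that case $h_{s'}=h_s$.

(ii) The pointwise maximum $\xi\vee\xi'$ of two faithful colorings of $s$ is a faithful coloring of $s$.

(iii) If $h_s$ is additive at every node, then $s$ has a faithful coloring.

*Proof:* See the Appendix. □

For $0<\lambda\le1/2$, let $s_\lambda(z)$ be the pattern that is $1$ where $z^i\ge1-\lambda$, is $-1$ where $z^i\le-1+\lambda$, and is zero elsewhere. Fix $0<\eta<p^n\min_i\pi_i$ so small that distinct values of $\rho$ differ by more than $2\eta$.

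*Lemma 4:* Let $z_0,\dots,z_T$ be a trajectory and let $s_\lambda(z_0)\preceq s$.

(i) We have $\rho(s_{\eta\lambda}(z_T))\le\rho(s)$.

(ii) The inequality is strict if $s$ is a coloring with a run $v_0,\dots,v_{d+1}$, of size $d<n$ and interior color $1$, such that

$$1-z_t^{v_0}>\lambda\quad(0\le t\le T),\qquad1-z_T^{v_l}>\lambda\quad(1\le l\le d).$$

*Proof:* Place a particle at every integer position $k\ge0$ at time $T$, and run time backward. A particle at position $j$ at time $t+1$ moves to $j+1$ if step $t$ updates the node $X_j$. Otherwise it stays. Particles may merge, but their order is preserved, and each moves at most $T$ positions.

The *value* of a particle at position $j$ at time $t$ is $z_t^{X_j}$. By the Markov property, the value of each particle is a martingale in backward time.

Put $s'=s_{\eta\lambda}(z_T)$. Call particle $k$ *good* if $s'(X_k)\ne0$ and its value always stays within $\lambda$ of $s'(X_k)$. Call it *bad* if $s'(X_k)\ne0$ and it is not good. The maximal inequality for nonnegative martingales shows that each particle is bad with probability at most $\eta$.

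A good particle ends at a position where $s$ has the sign $s'(X_k)$. Since order is preserved, the good particles in $[0,L]$ show no more sign changes than $s$ does along $X_0,\dots,X_{L+T}$. Each bad particle adds at most two. Therefore $\rho(s')\le\rho(s)+2\eta$, and (i) follows from the choice of $\eta$.

For (ii), consider an occurrence of the run in $X$. No good particle ends in its interior. Such a particle would have sign $1$, and would either start in the interior or visit the position of $v_0$. The hypotheses exclude both possibilities.

We may thus delete the interiors of all occurrences before counting the sign changes of $s$. The interiors are disjoint, and each deletion removes two changes. An occurrence begins at a given position with probability at least $p^n\min_i\pi_i$. Hence

$$\rho(s')\le\rho(s)+2\eta-2p^n\min_i\pi_i<\rho(s).\qquad\square$$

### B. Trajectories with Constant Density

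Fix $\lambda\in(0,1/2]$ and a trajectory with $\rho_0:=\rho(s_\lambda(z_0))>0$. Let $H\ge1$ bound the expected time for the chain to go from any node to any other. Define

$$\lambda_1=p\eta\lambda,\qquad\mu_k=\lambda_1(2H)^{-k},\qquad\zeta=\mu_{n+1},\qquad\lambda_0=\eta p^n\zeta.$$

A *drop* occurs at time $t$ if $\rho(s_{\lambda_0}(z_t))<\rho_0$. A time is *intact* if no drop occurs at or before it. By Lemmas 3(i) and 4(i), at an intact time $t$,

$$\rho(s_\mu(z_t))=\rho_0\qquad\text{for }\lambda_0\le\mu\le\eta\lambda.\tag{4}$$

Write $\sigma_t=s_{\lambda_1}(z_t)$, and suppose that time $0$ is intact.

*Lemma 5:* If $t+1$ is intact, then $h_{\sigma_{t+1}}=h_{\sigma_t}$. If moreover $\xi$ and $\xi'$ are faithful colorings of $\sigma_t$ and $\sigma_{t+1}$, respectively, then $\xi\vee\xi'$ is a faithful coloring of one of these patterns.

*Proof:* The patterns can differ only at the updated node $i$. Let $s$ equal them where they agree and be zero elsewhere. We claim that $\rho(s)=\rho_0$. This is clear unless the sign at $i$ is reversed, say from $-1$ to $1$.

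In that case every $j\in\mathscr N_i$ satisfies $1-z_t^j\le\lambda_1/p=\eta\lambda$. By (4), $s_{\eta\lambda}(z_t)$ is a faithful extension of $\sigma_t$. Its signs begin with $-1,1$ on every gap of $\sigma_t$ that starts at $i$, so each such gap ends with sign $1$. Consequently every gap of $s$ through $i$ ends with sign $1$. Thus $\sigma_{t+1}$ is monotone along all gaps of $s$, which proves the claim.

Both patterns are now faithful extensions of $s$, and Lemma 3(i) gives the first assertion. By Lemma 3(ii), $\xi\vee\xi'$ is a faithful coloring of $s$. It agrees with $\xi$ or $\xi'$ at $i$, so it extends $\sigma_t$ or $\sigma_{t+1}$. □

Let $h=h_{\sigma_0}$, which is not identically zero. If $h$ fails to be additive at some node, set $m=0$. Otherwise, by Lemma 3(iii), $\sigma_t$ has a faithful coloring at every intact time, and we make two definitions.

- Let $r$ be the largest thickness of a coloring $\xi$ with $h_\xi=h$.
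- Let $m$ be the largest $d\in\{0,\dots,r\}$ for which some nonnegative function $\ell$ on the arcs has sum $h(\Gamma)$ on every closed walk $\Gamma$, and has sum less than $1$ on every walk with $d$ arcs.

These numbers depend only on $z_0$ and $\lambda$. A *round* is an interval of steps in which every node is updated.

*Lemma 6:* (i) If $m\ge1$, then $m(1-1/r)\le\kappa$.

(ii) Suppose that $t'$ is intact and $[t,t')$ contains $n$ disjoint rounds. Then $m\ge1$, and for some $u\in[t,t']$ the pattern $\sigma_u$ has a faithful coloring of thickness at most $m$.

*Proof:* For a coloring $\xi$, let $\chi_\xi$ be the indicator of the arcs whose ends have different colors. Its sum on a closed walk $\Gamma$ is $h_\xi(\Gamma)$.

(i) Take $\xi$ and $\ell$ as in the definitions of $r$ and $m$. The function $\ell-\chi_\xi$ sums to zero on closed walks. By (A1), its value on each arc $(i,k)$ is $g_k-g_i$ for some vector $g$. Choose $\delta\in(0,1)$ with $\delta\|g\|_\infty<1/2$, and set

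$$\theta_i=\xi(i)/2+\delta g_i\pmod2.$$

The arc lengths are $(1-\delta)\chi_\xi+\delta\ell$. Since $m\le r$, every walk with $m$ arcs has length less than $1$. The diameter through $0$ and $1$ induces $\xi$. So $\theta$ is a drawing with $m(\theta)\ge m$ and $r(\theta)\ge r$.

(ii) We first show that every node takes both signs in the patterns $\sigma_t,\dots,\sigma_{t'}$. By (4), some node has $1-z_{t'}^i\le\lambda_0$. At its last update before $t'$, all its neighbors were within $\lambda_0/p$ of $1$. Repeat this argument along a walk with at most $n-1$ arcs, going back at most one further round for each arc. Every node is then within $\lambda_0p^{1-n}\le\lambda_1$ of $1$ at some time in $[t,t']$. The same holds for $-1$. In particular, $h$ is additive at every node, by Lemma 5.

Choose a faithful coloring $\xi_u$ of each $\sigma_u$, and form the list

$$\xi_t,\ \ \xi_t\vee\xi_{t+1},\ \ \xi_{t+1},\ \dots,\ \xi_{t'}.$$

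By Lemma 5, each member is a faithful coloring of some $\sigma_u$ and has closed-walk counts $h$. Consecutive members are pointwise comparable, and every node takes both colors in the list. Let $d$ be the least thickness in the list, so that $1\le d\le r$. Let $\ell$ be the average of the functions $\chi_\xi$ over the list.

Along a walk with $d$ arcs, each member changes color at most once. Suppose that each changes color exactly once. Then the two ends of the walk have opposite colors in every member. Because consecutive members are comparable, neither end could ever change its color, a contradiction. Hence $\ell$ sums to less than $1$ on the walk, and $d\le m$. □

Call node $i$ *quiet at time* $t$ if $|(Pz_t-z_t)^i|\le\zeta$. A thin coloring allows a few updates to force a drop, even when any number of quiet updates occur between them.

*Lemma 7:* Let $t$ be intact, and let $\sigma_t$ have a faithful coloring of thickness $d$. There is a list $J$ of at most $d$ nodes, determined by $z_t$, with the following property. If the updates in $[t,t')$ contain $J$ as a subsequence, and involve only members of $J$ and nodes quiet at $t$, then a drop occurs at $t'$.

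*Proof:* Let $\xi$ be the coloring and $v_0,\dots,v_{d+1}$ a shortest run. By symmetry, take its interior color to be $1$.

One of the $n+1$ intervals $(\mu_{k+1},\mu_k]$, $0\le k\le n$, contains none of the $n$ numbers $1-z_t^i$. Denote it by $(\nu,\mu]$, so that $\nu H=\mu/2$ and $\nu\ge\zeta$. Let $J$ consist of those nodes among $v_d,\dots,v_1$, in this order, for which $1-z_t^{v_l}\le\nu$. All other nodes of the run have $1-z_t^{v_l}>\mu$. For the two ends this holds because $\xi$ extends $\sigma_t$ and $\mu\le\lambda_1$.

The set $F=\{i:(Pz_t-z_t)^i\le\nu\}$ contains $J$ and all quiet nodes. It is not all of $\mathscr N$. Otherwise, running the chain from a minimizer of $z_t$ until it hits a maximizer would give $\mathrm{osc}(z_t)\le\nu H<1$, contrary to (4).

Let $g^i\le H$ be the expected time for the chain started at $i$ to reach $\mathscr N\setminus F$. Put $\bar z=z_t+\nu g$. On $F$ we have $Pg=g-1$, and hence $P\bar z\le\bar z$. Updates in $F$ therefore preserve the inequality $z_u\le\bar z$. It follows that the nodes of the run outside $J$ satisfy $1-z_u^{v_l}>\mu/2$ throughout $[t,t']$.

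Now proceed downward from $l=d$. If $v_l\in J$, then from its designated update until time $t'$,

$$1-z_u^{v_l}>p^{d+1-l}\mu/2.$$

Indeed, the corresponding bound already holds permanently at its neighbor $v_{l+1}$, which has weight at least $p$. Since $p^n\zeta\le p^d\mu/2$ and $s_{p^n\zeta}(z_t)\preceq\xi$, Lemma 4(ii) applies on $[t,t']$ with threshold $p^n\zeta$. It gives $\rho(s_{\lambda_0}(z_{t'}))<\rho(\xi)=\rho_0$. □

*Lemma 8:* There is an integer $K$, depending only on $P$ and $\lambda$, with the following property. If an interval does not contain $n$ disjoint rounds and is cut into $K$ pieces, then some piece updates only nodes that are quiet at its start.

*Proof:* Call the sum of $\|z_{u+1}-z_u\|_\infty$ over an interval its *movement*. First suppose that a node $v$ is never updated in the interval. Deleting row and column $v$ from $P$ leaves a matrix of spectral radius less than one. So there are positive numbers $\omega_i$, $i\ne v$, with

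$$\omega_i=1+\sum_{j\ne v}\omega_jP_{ji}.$$

Let $g=Pz-z$. An update at $i$ moves $z$ by $|g^i|$, sets $g^i$ to zero, and adds $P_{ji}g^i$ to every other $g^j$. It thus decreases $\sum_{j\ne v}\omega_j|g^j|$ by at least $|g^i|$. The movement is therefore at most $2\sum_j\omega_j$.

An interval without $n$ disjoint rounds splits greedily into at most $n$ intervals of this kind and at most $n$ single steps. Its movement is bounded by a constant $C_0$.

If a piece starts at $t$ and first updates $i$ at step $u$, then

$$(Pz_t-z_t)^i=(Pz_t-Pz_u)^i+(z_{u+1}-z_u)^i.$$

When $i$ is not quiet at $t$, the piece therefore has movement greater than $\zeta$. Any $K>C_0/\zeta$ suffices. □

### C. The Probability of a Drop

We now use the random updates of (3).

*Lemma 9:* Given $\lambda\in(0,1/2]$ and $c_0\in(0,1]$, there are $q_0,c>0$ with the following property. Suppose that on an interval of $T$ steps

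$$0<q_-\le q_t^i\le q_+\le q_0\quad\text{for all }i,t,\qquad Tq_-(q_-/q_+)^\kappa\ge c_0.\tag{5}$$

From any initial vector with $\rho_0>0$, a drop occurs by the end of the interval with probability at least $c$.

*Proof:* We may assume that the initial time is intact. Put $\varepsilon=q_-/q_+$, and take $q_0\le1/(2n)$ so small that

$$S':=\Big\lfloor\frac{c_0}{(K+1)q_+}\Big\rfloor\ge2n^2.$$

We use one elementary estimate. If $2d\le S\le1/q_-$, a given list of at most $d$ nodes appears as a subsequence in $S$ consecutive steps with probability at least

$$(Sq_-/4d)^d.\tag{6}$$

To see this, cut the steps into $d$ parts and require one specified update in each. The bound remains valid conditionally on all updates lying in a fixed set that contains the list. Such conditioning preserves independence and can only increase the probabilities of the allowed nodes.

*Case 1: $m=0$.* Apply (6) with $S=\lfloor c_0/q_-\rfloor$ to $n$ repetitions of the list $1,\dots,n$. With probability at least $c$ there are $n$ disjoint rounds. Lemma 6(ii) then forces a drop.

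*Case 2: $m\ge1$.* Put

$$S=\Big\lfloor\frac{c_0\varepsilon^{m/r}}{(K+1)q_-}\Big\rfloor\ge S'.$$

Divide time into blocks, each made of $K+1$ pieces of $S$ steps. Condition on the history at the start of a block, and suppose that this time is intact. We claim that a drop occurs in the block with probability at least $c\varepsilon^m$.

By Lemmas 6(ii) and 8, at least one of the following $K+1$ events occurs.

- $E_0$: Between the start of the block and the end of piece $K$ there is a drop, or an intact time whose pattern has a faithful coloring of thickness at most $m$.
- $E_k$, $1\le k\le K$: The start of piece $k$ is intact, and this piece updates only nodes that are quiet at its start.

One of these events has probability at least $1/(K+1)$.

Suppose it is $E_0$, and stop at the first time it is witnessed. If there has been no drop, take the list $J$ of Lemma 7. The next $S'$ steps update no node outside $J$ with probability at least $(1-nq_+)^{S'}\ge e^{-2n}$. Given this, (6) shows that they contain $J$ with probability at least $c(S'q_-)^m\ge c\varepsilon^m$. Lemma 7 then gives a drop within the block.

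Suppose it is $E_k$ with $k\ge1$. Condition on an intact history at the start of piece $k$. The current pattern has a faithful coloring, whose thickness is at most $r$. Take the corresponding list $J$. The event that the piece updates only quiet nodes and members of $J$ is at least as likely as $E_k$. Given that event, the piece contains $J$ with probability at least $c(Sq_-)^r\ge c\varepsilon^m$. Lemma 7 and averaging over the history prove the claim.

By (5) and Lemma 6(i), the number of complete blocks is at least

$$\lfloor\varepsilon^{-\kappa-m/r}\rfloor\ge\lfloor\varepsilon^{-m}\rfloor\ge\varepsilon^{-m}/2.$$

The probability of no drop is therefore at most $(1-c\varepsilon^m)^{\varepsilon^{-m}/2}\le e^{-c/2}$. □

*Theorem 10:* Assume (A1), and let $c_0\in(0,1]$. There are $q_0,\delta>0$, depending only on $P$ and $c_0$, with the following property. If $[u,t)$ is a union of $3^n$ consecutive intervals, each satisfying (5) with its own $q_-$ and $q_+$, then

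$$\tau(\Phi(t,u))\le1-\delta.$$

*Proof:* Start the random iteration at time $u$ from any $z_u\in[-1,1]^n$. Use $\lambda=1/2$ on the first interval. On each later interval, use as $\lambda$ the number $\eta\lambda_0$ from the preceding one. Only finitely many fixed thresholds occur, so the constants in Lemma 9 can be chosen uniformly.

At each endpoint, evaluate $\rho(s_\lambda(z))$ with the threshold just assigned. By Lemma 4(i), these values never increase, and they strictly decrease across any interval that contains a drop. While the value is positive, this happens with conditional probability at least $c$.

Since $\rho$ has at most $3^n$ values, the final value is zero with probability at least $c^{3^n}$. The final pattern then misses a sign, so $\mathrm{osc}(z_t)\le2-\lambda_*$, where $\lambda_*$ is the last threshold. By (3) and convexity,

$$\mathrm{osc}(\Phi(t,u)z_u)\le\mathbb E\,\mathrm{osc}(z_t)\le2-c^{3^n}\lambda_*.$$

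Every nonconstant vector can be shifted and scaled to have minimum $-1$ and maximum $1$, so the theorem follows. □

## IV. MEAN SQUARE AND ALMOST SURE CONVERGENCE

*Theorem 11:* Assume (A1)–(A3) and

$$\gamma+\kappa(G)(\gamma-\gamma')\le1.\tag{7}$$

Then algorithm (1) achieves mean square consensus and strong consensus.

*Proof:* On $[2^j,2^{j+1})$, for large $j$, take $q_-=b_*\alpha2^{-(j+1)\gamma}$ and $q_+=b^*\beta2^{-j\gamma'}$. Then $q_+\to0$ and

$$2^jq_-(q_-/q_+)^\kappa\ge c\,2^{j[1-\gamma-\kappa(\gamma-\gamma')]}\ge c.$$

Theorem 10 gives $\tau(\Phi(t,u))\to0$ as $t\to\infty$, for every $u$. A stochastic matrix cannot raise the maximum or lower the minimum of a vector. Hence $\Phi(t,u)x$ converges to a constant vector for every $x$.

Write

$$x_t=\Phi(t,u)x_u+e(u,t),\qquad e(u,t)=\sum_{k=u}^{t-1}\Phi(t,k+1)A_k\tilde w_k.$$

In the supremum norm, $\|e(u,t)\|\le\|e(u,v)\|+\|e(v,t)\|$ for $u\le v\le t$. By (A2),

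$$\mathbb E\|e(u,t)\|^2\le C\sum_{k=u}^{t-1}\max_i(a_k^i)^2.\tag{8}$$

Let $M_j=\max_{2^j\le t\le2^{j+1}}\|e(2^j,t)\|$. Each interval $[2^j,t)$ here is a union of at most $j+1$ dyadic intervals. So $M_j^2$ is at most $j+1$ times the sum of $\|e(u,v)\|^2$ over all dyadic subintervals $[u,v)$ of $[2^j,2^{j+1})$. For large $j$, (8) gives

$$\mathbb EM_j^2\le C(j+1)^22^{j(1-2\gamma')}.$$

Since $\gamma'>1/2$, the tails $R_j=\sum_{l\ge j}M_l$ belong to $L^2$ and tend to zero almost surely. Also $\|e(2^j,t)\|\le R_j$ for all $t\ge2^j$. It follows that

$$\limsup_{t\to\infty}\max_ix_t^i-\liminf_{t\to\infty}\min_ix_t^i\le2R_j$$

for every large $j$, which proves strong consensus. Finally, $\sup_{t\ge2^j}\|x_t\|\le\|x_{2^j}\|+R_j\in L^2$. Dominated convergence gives mean square consensus. □

## V. SHARPNESS OF THE THRESHOLD

Suppose that $\kappa>0$. Fix a drawing $\theta$ that attains (2), and write $m=m(\theta)$ and $r=r(\theta)$. Rotate it so that the diameter through $0$ and $1$ avoids the nodes and induces a coloring $\xi$ of thickness $r$. Take $\xi=1$ on $(0,1)$. Let $0<\phi_1<\dots<\phi_D<1$ be the distinct values of $\theta_i$ modulo $1$.

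Divide time into periods $[t_k,t_{k+1})$, $k\ge1$. Period $k$ begins with a *sweep* of $D$ stages, each of $L_k$ steps. The stages are labeled $\phi_D,\dots,\phi_1$, in this order. The period ends with a *pause* of $S_k$ steps.

In stage $\phi_l$, the nodes with $\theta_i\equiv\phi_l\pmod1$ are *fast*. All other nodes are *slow*, and all nodes are slow during the pause. Suppose that in period $k$ fast nodes have $q_t^i\ge q_k^+$ and slow nodes have $q_t^i\le q_k^-$.

*Lemma 12:* For every $N\ge1$,

$$\mathrm{osc}(\Phi(t_{N+1},t_1)\xi)\ge2-C\sum_{k=1}^N\Big[e^{-cq_k^+L_k}+(q_k^-L_k)^m+\big(q_k^-(L_k+S_k)\big)^r\Big].\tag{9}$$

*Proof:* Row $i$ of $\Phi(t_{N+1},t_1)$ is the final distribution of a walker that starts at $i$ at time $t_{N+1}$ and moves backward in time. At step $t$, a walker at $v$ jumps according to $P$ if an independent uniform variable $U_t$ is at most $q_t^v$. We describe events in the order experienced by the walker. Within a period it meets the pause first, and then the stages $\phi_1,\dots,\phi_D$.

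Define a *front* $f$. In period $N-j$ it equals $j$ during the pause and $j+\phi_l$ during stage $\phi_l$.

Fix $\iota\in\{0,1\}$. Start the walker at the terminal node of an arc that passes the point $\iota$ of the circle. Give it a height $\Theta\in(0,1)$ congruent to $\theta-\iota$ modulo $2$, and increase the height by the length of each arc traversed. Heights are never integers. Regard the starting arc as a preliminary fast jump, made from a negative height.

The walker is *late* if $\Theta\le f$ at the end of a stage. It is *early* if $\Theta\ge f+1$ after some step. Until one of these failures occurs, each step begins with $f\le\Theta<f+1$. In particular, the current node is fast exactly when $\Theta=f$.

Suppose that the first failure is lateness in a stage of period $k$. The walker then stays at height $f$ throughout the stage. It jumps whenever $U_t\le q_k^+$, and every jump has length zero. From any node an arc of positive length is traversed within $n$ jumps with probability at least $p^n$. So there is a constant $\vartheta\in(0,1)$ such that $l$ successive jumps all have length zero with probability at most $C\vartheta^l$. The probability of this failure is at most

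$$C(1-q_k^++\vartheta q_k^+)^{L_k}\le Ce^{-cq_k^+L_k}.$$

Suppose instead that the first failure is earliness in period $k=N-j$. Consider the last fast jump up to that moment, and let $f_0\le f$ be the height from which it was made. There are two cases.

*Case 1: this jump belongs to the sweep of period $k$.* The walk from this jump through the failure has length at least $1$, so it has at least $m+1$ arcs. The sweep thus contains at least $m$ slow jumps. Each requires $U_t\le q_k^-$, so the probability is at most $(DL_kq_k^-)^m$.

*Case 2: this jump precedes period $k$ in the walker's order.* Then $f_0<j\le f$. The walk passes both heights $j$ and $j+1$, so it changes color twice and has at least $r+1$ arcs. Its last $r$ jumps are slow.

The walker jumps at least once in each period completed without failure, because its height passes an integer. These $r$ jumps therefore lie in the periods $l$ with $k\le l\le\min(k+r,N)$. The probability is at most

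$$\Big(\sum_{l=k}^{\min(k+r,N)}q_l^-(DL_l+S_l)\Big)^r.$$

After summing over $k$, the total failure probability is at most a constant times the sum in (9). Without failure the final height lies in $(N,N+1)$, so the final color is $(-1)^{N+\iota}$. Comparing the walkers for $\iota=0$ and $\iota=1$ proves (9). □

*Theorem 13:* Assume (A1), and suppose that (7) fails. There are step sizes satisfying (A3) and a deterministic initial state such that, for any noises satisfying (A2), some difference $x_t^i-x_t^j$ does not tend to zero in probability. In particular, weak, mean square and strong consensus all fail.

*Proof:* Since $\gamma\le1$, both $\kappa$ and $\Delta=\gamma-\gamma'$ are positive. Put $\omega=\gamma-\Delta m/r$, so that $\gamma'\le\omega<1$. Use the schedule above with

$$L_k=\lceil t_k^{\gamma'}\log^2t_k\rceil,\qquad S_k=\lceil t_k^\omega\rceil.$$

Give fast nodes the step size $\beta t^{-\gamma'}$ and slow nodes the step size $\alpha t^{-\gamma}$. Set $a_t^i=0$ for $t<t_1$, and take $x_0=\xi$. If $t_1$ is large, (A3) holds and $t_{k+1}\le2t_k$ for all $k$.

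We may take $q_k^+=b_*\beta(2t_k)^{-\gamma'}$ and $q_k^-=b^*\alpha t_k^{-\gamma}$. The $k$th term of the sum in (9) is then at most $Ct_k^{-\Delta m}\log^{2r}t_k$. Period $k$ has at least $t_k^\omega$ steps, all in $[t_k,2t_k]$. Hence the whole sum is at most

$$C\sum_{t\ge t_1}t^{-\omega-\Delta m}\log^{2r}t,$$

with $C$ independent of $t_1$. The exponent satisfies $\omega+\Delta m=\gamma+\kappa\Delta>1$. For large $t_1$, we obtain $\mathrm{osc}(\mathbb Ex_{t_N})\ge1$ for every $N$.

Thus some pair $i,j$ has $|\mathbb E(x_t^i-x_t^j)|\ge1$ infinitely often. By (8), $x_t$ is bounded in $L^2$. This difference therefore cannot tend to zero in probability. □

The same arguments apply to a band that does not shrink. Let $T^*(a,\varepsilon)$ be the least $T$ such that $\tau(\Phi(T,0))\le1/2$ whenever $\varepsilon a\le a_t^i\le a$ for all $i,t$.

*Theorem 14:* Under (A1), there are $a_0,c,C>0$, depending only on $B$, such that for $0<a\le a_0$ and $0<\varepsilon\le1/2$,

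$$\frac{c}{a\,\varepsilon^{1+\kappa}\log^n(1/\varepsilon)}\le T^*(a,\varepsilon)\le\frac{C}{a\,\varepsilon^{1+\kappa}}.$$

*Proof:* For the upper bound, apply Theorem 10 a bounded number of times with $q_-=b_*\varepsilon a$ and $q_+=b^*a$.

If all step sizes equal $\varepsilon a$, each step retains at least the fraction $1-2b^*\varepsilon a$ of the oscillation. So $T^*\ge c/(a\varepsilon)$. This proves the lower bound when $\kappa=0$, and also when $\varepsilon$ is bounded away from zero.

In the remaining case, use Lemma 12 with step sizes $a$ and $\varepsilon a$, and with

$$L_k=\lceil C_1a^{-1}\log(1/\varepsilon)\rceil,\qquad S_k=\lceil a^{-1}\varepsilon^{m/r-1}\rceil.$$

For a large constant $C_1$, each term in (9) is at most $C\varepsilon^m\log^r(1/\varepsilon)$. The oscillation therefore stays above $3/2$ for $N=\lfloor c\varepsilon^{-m}\log^{-r}(1/\varepsilon)\rfloor$ periods. Hence $T^*>NS_1$. Since $m+1-m/r=1+\kappa$ and $r<n$, the lower bound follows. □

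## VI. EXAMPLES

Let $C_k$ denote the directed cycle with $k\ge2$ nodes.

*Proposition 15:* The following statements hold for strongly connected digraphs.

(i) If every edge has its reverse, then $\kappa(G)=0$.

(ii) We have $\kappa(C_k)=(k-3)/2$ for odd $k$, and $\kappa(C_k)=(k-2)^2/(2k)$ for even $k$. If the longest simple cycle of $G$ has $k$ nodes, then $\kappa(G)\le\kappa(C_k)$.

(iii) The possible values of $\kappa$ are exactly the numbers $m(1-1/r)$ with integers $1\le m\le r$.

*Proof:* (i) In a drawing, the lengths of two opposite arcs sum to an even integer less than $2$. Both are zero. If every edge has its reverse, $\theta$ would be constant, so there is no drawing.

(ii) In any drawing, some simple cycle with $k'\le k$ arcs has length at least $2$. Summing the lengths of the $k'$ walks with $m(\theta)$ arcs along this cycle gives $2m(\theta)<k'$. Every diameter coloring changes color at least twice on the cycle, so $r(\theta)\le k'/2$. Hence

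$$m(\theta)\le\lceil k/2\rceil-1,\qquad r(\theta)\le\lfloor k/2\rfloor.$$

For $k\ge3$, equally spaced nodes on $C_k$ attain both bounds. The case $k=2$ follows from (i).

(iii) Every value of $\kappa$ has this form by (2). The case $m=r$ is realized by $C_{2m+1}$. For $r>m$, start from $C_{2r}$ and make two diametrically opposite stretches of $r-m-1$ edges two-way. Two one-way stretches of $m+1$ arcs remain.

In any drawing the two-way arcs have length zero, so one of the one-way stretches has length at least $1$. Thus $m(\theta)\le m$, while $r(\theta)\le r$ as in (ii). Giving every one-way arc length $1/(m+1)$ attains both bounds. □

For example, take $\gamma=0.9$. Consensus is guaranteed on $C_3$ for all $\gamma'\in(0.5,0.9]$. On $C_4$, $C_5$ and $C_6$ it is guaranteed exactly when $\gamma'$ is at least $0.7$, $0.8$ and $0.825$, respectively. If $\gamma=1$ and $\kappa(G)>0$, then every $\gamma'<1$ admits a schedule that prevents consensus.

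## VII. CONCLUSIONS

On a fixed strongly connected digraph, under (A2), condition (7) is necessary and sufficient for consensus with all deterministic step sizes in the band (A3). The boundary case lies on the side of consensus. The threshold depends on the network only through its circular drawings.

Our counterexamples use nonmonotone step sizes, so they do not settle the problem for monotone sequences. We have also not determined the exact logarithmic factor in Theorem 14, the dependence of the constants on $n$, or the complexity of computing $\kappa(G)$.

## VIII. APPENDIX

*Proof of Lemma 3:* (i) The visits of $X$ to the nonzero nodes of $s$ cut its path into gaps. By stationarity, for any $s'\succeq s$,

$$\rho(s')=\sum_{W=(v_0,\dots,v_k)}\mathbb P\{(X_0,\dots,X_k)=W\}\cdot(\text{number of sign changes of }s'\text{ along }W),$$

where the sum runs over the gaps of $s$. Every gap has positive probability. Along a gap, $s'$ has at least as many changes as $s$, with equality exactly when its nonzero signs are monotone. This proves the inequality and the criterion for equality.

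Suppose that equality holds. A closed walk containing a nonzero node of $s$ splits into gaps, so $h_s$ and $h_{s'}$ agree on it. If $s$ vanishes on a closed walk, then by (A1) some gap traverses that walk twice. Monotonicity shows that $s'$ cannot have both signs on it, so both counts are zero.

(ii) Along a gap, the two colorings are monotone and have the same end values. Their maximum is then monotone as well, and (i) applies.

(iii) For a node $v$ with $s(v)=0$, let $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ be the sets of initial and final signs of the gaps through $v$. Both are nonempty by (A1).

They cannot both contain two signs. If they did, there would be closed walks $\Gamma_+$ and $\Gamma_-$ based at $v$ whose first and last nonzero signs are both $1$ and both $-1$, respectively. We would then have

$$h_s(\Gamma_+\Gamma_-)=h_s(\Gamma_+)+h_s(\Gamma_-)+2,$$

contrary to additivity.

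Color $v$ with the element of $\mathrm{Out}(v)$ if that set is a singleton, and with the unique element of $\mathrm{In}(v)$ otherwise. Along the interior of a gap, the sets $\mathrm{Out}(v)$ can only shrink. So the nodes with two final signs come first and receive the initial sign of the gap. The remaining nodes receive its final sign. The coloring is monotone along every gap, and is faithful by (i). □

## REFERENCES

[1] V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. arXiv:1202.3167, 2012.

[2] Y. Chen, W. Xia, M. Cao, and J. Lü. Random asynchronous iterations in distributed coordination algorithms. arXiv:1804.10554, 2018.

[3] C. Cicolani, E. Continelli, and C. Pignotti. Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263, 2026.

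[4] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, vol. 58, no. 1, 2013.

[5] R. A. Holley and T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.*, vol. 3, 1975.

[6] M. Huang. Stochastic approximation for consensus: a new approach via ergodic backward products. *IEEE Trans. Automat. Control*, vol. 57, no. 12, 2012.

[7] M. Huang and J. H. Manton. Stochastic approximation for consensus seeking: mean square and almost sure convergence. *Proc. 46th IEEE Conf. Decision and Control*, New Orleans, LA, Dec. 2007.

[8] M. Huang and J. H. Manton. Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior. *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 134–161, 2009.

[9] S. Lepsveridze and E. Mossel. Sharp threshold for the convergence of nonstationary averaging. arXiv:2603.16678, 2026.

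[10] J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations*, vol. 2, 1990.

[11] S. Martin and A. Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. *SIAM J. Control Optim.*, vol. 51, no. 3, 2013.

[12] H. Schneider. Theorems on M-splittings of a singular M-matrix which depend on graph structure. *Linear Algebra Appl.*, vol. 58, 1984.

[13] B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automat. Control*, vol. 59, no. 2, 2014.

[14] W. Xia, G. Shi, Z. Meng, M. Cao, and K. H. Johansson. Persistent flows and non-reciprocal interactions in deterministic networks. arXiv:1705.07532, 2017.
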